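\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\am}{\alpha_{\rm mix}}
\newcommand{\bmix}{\beta_{\rm mix}}
\newcommand{\rmix}{\rho_{\rm mix}}
\newcommand{\B}{\mathcal B}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\large\bf Minimax Estimation of the Variance Function}
\centerline{\large\bf for Strongly Mixing Functional Data}

\begin{quotation}
\noindent{\it Abstract:}
We study variance function estimation for strongly mixing functional data when the mean is unknown and the errors are serially dependent with $p>2$ moments. Estimators that compare responses far apart in time are shown to pay much less for the unknown mean than Lian's bound for squared residuals. For covariates of fractal order we find the minimax rate under geometric mixing, and under polynomial mixing of any order above two, up to a logarithm in one boundary case. Under slow mixing a new obstruction appears. Among processes whose partial sums have variances of the i.i.d.\ order, absolute regularity with any decay preserves the i.i.d.\ rate, whereas strong mixing can cost a power of the sample size. We find this power for slowly $\rho$-mixing data.
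\end{quotation}

\section{Introduction}
Curves used as predictors are often recorded one after another, so a theory of functional regression has to allow for dependence. In the nonparametric framework of Ferraty and Vieu (2006), the covariates lie in a semi-metric space $\mathcal H$, and one observes $n$ consecutive terms of a strictly stationary sequence $Z_i=(X_i,Y_i)$ with
\begin{equation}\label{model}
E(Y_i|X_i)=m(X_i),\qquad Var(Y_i|X_i)=v(X_i).
\end{equation}
The target is $v(x)$ at a given $x$, and $m$ is unknown. Model (\ref{model}) restricts only the law of a single observation. In particular, the errors need not be martingale differences.

Lian (2008) smoothed the squared residuals from a kernel fit of $m$. For H\"older exponents $\alpha$ of $m$ and $\beta$ of $v$, four error moments and strongly mixing data, his main theorem gives an error of order
\begin{equation}\label{lian}
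h_m^{2\alpha}+\frac{s_n^m\log n}{n^2}+h_v^\beta+\frac{\sqrt{s_n^v\log n}}{n}
\end{equation}
in probability. Here $h_m,h_v$ are bandwidths and $s_n^m,s_n^v$ are sums of covariances. For independent data these sums have orders $n/\phi_m(h_m)$ and $n/\phi_v(h_v)$, where $\phi_m,\phi_v$ are small ball probabilities. Residual-based estimators for dependent functional data were also studied by Hu (2013) and Chaouch (2019).

Sharper results are known for independent Euclidean covariates. They use differences of responses at nearby design points (M\"uller et al., 2003; Robins et al., 2008). On the line, Shen et al.\ (2020) found the minimax rate
\begin{equation}\label{shen}
n^{-\beta/(2\beta+1)}+n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}.
\end{equation}
Aronow and Lopatto (2026) and Dobriban et al.\ (2026) treat a constant variance in higher dimensions. The fast rates rely on rare near-coincidences of covariates. Such a coincidence is not the intersection of a past event with a future event, so strong mixing does not control it directly. This article determines how much of the gain survives.

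Section 2 defines the estimators, gives a general bound for two arbitrary semi-metrics, and states the minimax results. Section 3 compares the exponents in an example. All proofs are in the appendix.

\section{Functional Variance Estimation from Distant Blocks}
Let $\am(l)$, $\bmix(l)$ and $\rmix(l)$ be the coefficients of strong mixing, absolute regularity and maximal correlation between $\sigma(Z_i,i\le0)$ and $\sigma(Z_i,i\ge l)$. The first is bounded by each of the other two. For semi-metrics $d_m,d_v$ and some $p>2$ we assume
\begin{gather}
|m(y)-m(z)|\le Ld_m(y,z)^\alpha,\qquad |v(y)-v(z)|\le Ld_v(y,z)^\beta,\label{lip}\\
E(|Y-m(X)|^p\,|X)\le L.\label{mom}
\end{gather}

Take $h_m,h_v\le1$, and put $\B=\{y:d_v(x,y)\le h_v\}$ and $\phi=P(X\in\B)>0$. Cover $\B$ by disjoint measurable cells $G_1,\dots,G_N$ of $d_m$-diameter at most $h_m$. There is one estimator for each $k\in\{2,3\}$, and for $k=2$ the cells are required to lie inside $\B$. Let $g=\lfloor n/(2k-1)\rfloor$ and
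\[I_b=\{2(b-1)g+1,\dots,(2b-1)g\},\qquad b=1,\dots,k.\]
Call $(i_1,\dots,i_k)\in I_1\times\dots\times I_k$ a match if $X_{i_1}\in\B$ and all $k$ covariates lie in one cell. Define $\hat v_k(x)$ as the average over all matches of
\[
\tfrac12(Y_{i_1}-Y_{i_2})^2\quad(k=2),\qquad (Y_{i_1}-Y_{i_2})(Y_{i_1}-Y_{i_3})\quad(k=3),
\]
and as zero if there is no match. The first kernel is the one used in the work cited above. The second appears in Liiti\"ainen et al.\ (2010), and is related to the double cross-fitting of Newey and Robins (2018).

Write $G_c^1=G_c\cap\B$, $G_c^b=G_c$ for $b\ge2$, and $p_c^b=P(X\in G_c^b)$. Let $\psi\ge\max_cP(X\in G_c)$ and set
\[D=\sum_c\prod_{b=1}^kp_c^b,\qquad \kappa=\phi\psi^{k-1}/D.\]
The factor $\kappa$ is bounded when all cell probabilities are comparable to $\psi$.

Dependence within a block is measured by a function $\Lambda$. One may always take
\begin{equation}\label{lam}
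\Lambda(u)=1+\sum_{l=1}^n\min\{1,\am(l)/u\}^{1/k}.
\end{equation}
Alternatively, one may take any constant $\Lambda\ge1$ such that
\begin{equation}\label{var}
Var\Big\{\sum_{i=1}^gf(Z_i)\Big\}\le\Lambda\, g\,Ef^2(Z_1)
\end{equation}
for all $f$ that vanish when $X$ is outside the cells. For $\tau\ge1$, a number used only in the analysis, define
\[
s_n=\begin{cases}\tau^{4-p}\Lambda(\phi\tau^{-p}),&p\le4,\\[2pt]
\Big[\sum_{j\ge0:\,2^j\le\tau}\{2^{j(4-p)}\Lambda(\phi2^{-jp})\}^{1/2}\Big]^2,&p>4.\end{cases}
\]
Finally, put $\lambda_n=\Lambda(\phi)/(n\psi)$ and $a_n=N^{k-1}\am(g)$.

\begin{theorem}\label{t1}
Assume (\ref{lip}) and (\ref{mom}), and suppose that
\[
\Delta_n=\kappa\Big[(1+a_n)\tau^{2-p}+\sqrt{\frac{s_n}{n\phi}}\Big\{1+\sqrt{1+a_n}\,\big(\lambda_n^{1/2}+\lambda_n^{(k-1)/2}\big)\Big\}\Big]\to0 .
\]
Then
\[|\hat v_k(x)-v(x)|=O_P(h_m^{2\alpha}+h_v^\beta+\Delta_n),\]
with constants depending only on $p$ and $L$. If $\bmix(g)\to0$, the same holds with $a_n$ replaced by zero.
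\end{theorem}

\begin{remark}
Let $p\ge4$, let $\kappa$ be bounded and let $\tau\to\infty$. For independent data and $\psi\asymp\phi_m(h_m)$, the bound for $\hat v_3$ is
\[h_m^{2\alpha}+h_v^\beta+\frac1{\sqrt{n\phi_v(h_v)}}\Big(1+\frac1{n\phi_m(h_m)}\Big).\]
Compared with (\ref{lian}), the logarithms are gone and the second term is multiplied by a vanishing factor. The condition $n\phi_m(h_m)\to\infty$ is no longer needed. Under (\ref{var}), with $N\asymp\phi/\psi$ and any mixing coefficients, the bound for $\hat v_2$ is
\begin{equation}\label{pair}
h_m^{2\alpha}+h_v^\beta+\sqrt{\frac\Lambda{n\phi}}+\frac{\Lambda}{n\sqrt{\phi\psi}}+\sqrt{\am(g)}\,\frac{\Lambda}{n\psi}.
\end{equation}
\end{remark}

We turn to optimality. Suppose that $d_m=d_v=d_0$ satisfies the triangle inequality, and write $\B(y,h)$ for its closed balls. Suppose that $\mathcal H$ carries a probability measure $\mu$ with $\mu(\B(y,h))\asymp h^d$, uniformly in $y\in\mathcal H$ and $h\le1$. An example is the set of curves whose first $d$ basis coefficients lie in a cube, with the projection semi-metric. Fix $\alpha,\beta\in(0,1]$, $p>2$ and a sufficiently large $L$. Consider the stationary processes that satisfy (\ref{lip}), (\ref{mom}) and
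\begin{equation}\label{ball}
\sup_yP\{X\in\B(y,h)\}\le Lh^d,\qquad P\{X\in\B(x,h)\}\ge h^d/L\qquad(h\le1).
\end{equation}
Among them, $\mathcal P(\theta)$ consists of those with $\am(l)\le Ll^{-\theta}$, $\mathcal P_{\rm geo}$ of those with $\am(l)\le Le^{-l/L}$, and $\mathcal P_{\rm iid}$ of the independent ones. For the last two classes put $\theta=\infty$. Define
\begin{gather*}
A=\frac d{2\alpha},\qquad B=\frac d\beta,\qquad\gamma=\max\Big\{2,\ \Big(1+\frac1\theta\Big)\frac p{p-2}\Big\},\\
\nu_k=\frac B\theta+\max\Big\{\gamma+B,\ \frac{\gamma+B+(k-1)A}k\Big\}.
\end{gather*}
Let $r_{n,k}=n^{-1/\nu_k}$, except that $r_{n,k}=(\log n/n)^{1/\nu_k}$ under geometric mixing.

An estimator \emph{attains} $r_n$ on a class if its error is $O_P(r_n)$ uniformly over the class. We call $r_n$ a \emph{lower bound} if, for some $c>0$,
\[\liminf_n\ \inf_{\tilde v}\ \sup_P\ P\{|\tilde v-v(x)|\ge cr_n\}\ge1/3,\]
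where $\tilde v$ ranges over all estimators and $P$ over the class.

\begin{corollary}\label{c1}
(i) With suitable cells and bandwidths, $\hat v_2$ attains $r_{n,2}$ on $\mathcal P(\theta)$ for $\theta>2$, on $\mathcal P_{\rm geo}$ and on $\mathcal P_{\rm iid}$.

(ii) Let $d_m,d_v$ be unrelated, with $d_m$ satisfying the triangle inequality. Replace (\ref{ball}) by $P\{d_m(y,X)\le h\}\asymp h^d$, uniformly in $y$, and $P\{d_v(x,X)\le h\}\asymp h^{d'}$. Put $B=d'/\beta$. Then $\hat v_3$ attains $r_{n,3}$ for $3<\theta\le\infty$.

In the boundary case $\theta<\infty$, $(1+1/\theta)p/(p-2)=2$, both rates are multiplied by $\log n$.
\end{corollary}

\begin{theorem}\label{t2}
The rate $r_{n,2}$ is a lower bound on $\mathcal P(\theta)$ for every $\theta>0$, on $\mathcal P_{\rm geo}$ and on $\mathcal P_{\rm iid}$. Hence, apart from the logarithm in the boundary case, it is the minimax rate for all $p>2$ and $2<\theta\le\infty$.
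\end{theorem}

\begin{remark}
For independent data with $d=1$ and $p\ge4$, this is (\ref{shen}). The first entry of the maximum in $\nu_2$ gives the minimax rate for a known mean: the corresponding lower bound uses $m=0$, and the upper bound follows by using $Y-m(X)$ and a single cell. So, for $\theta>2$, the unknown mean leaves the exponent unchanged if and only if
\[\alpha\ge\frac{\beta d}{2(\gamma\beta+d)}.\]
The bound (\ref{lian}) is never of smaller order than $n^{-1/(A+1)}$. Since $\nu_2/(A+1)\to1/2$ as $\alpha\to0$, the exponent is nearly doubled for very rough means.
\end{remark}

The term $a_n$ in Theorem \ref{t1} cannot be deleted. To isolate its effect, let $p\ge4$, and let $\mathcal Q(\theta)$, $\theta\ge0$, consist of the processes in $\mathcal P(\theta)$ that satisfy (\ref{var}) with $\Lambda=L$ for all $f$ and $g$. On this class, sums of functions of single observations obey the i.i.d.\ variance bound up to the factor $L$. Let $\mathcal R(\theta)$ be the subclass on which $\rmix(l)\le Ll^{-\theta}$ and $E(e^{|Y-m(X)|}|X)\le L$. Put
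\[r_n^0=n^{-1/(2+B)}+n^{-2/(2+A+B)},\qquad r_n(t)=r_n^0+n^{-2\alpha(1+t)/(2\alpha+d)},\]
so that $r_n^0$ is the minimax rate for independent data.

\begin{theorem}\label{t3}
(i) For every $\theta\ge0$, $r_n(\theta)$ is a lower bound on $\mathcal R(\theta)$, and hence on $\mathcal Q(\theta)$.

(ii) The estimator $\hat v_2$ attains $r_n(\theta/2)$ on $\mathcal Q(\theta)$. It attains $r_n^0$ on any subclass on which $\bmix(l)\to0$ uniformly.

(iii) If $0<\theta\le1/4$, a modification of $\hat v_2$ attains $n^\epsilon r_n(\theta)$ on $\mathcal R(\theta)$ for every $\epsilon>0$.
\end{theorem}

\begin{remark}
For $\theta<1$ and small $\alpha$, $r_n(\theta)$ exceeds $r_n^0$ by a power of $n$. Strong mixing and absolute regularity with the same decay then have different minimax exponents. At $\theta=0$, parts (i) and (ii) match and give
\[n^{-2\alpha/(2\alpha+d)}+n^{-\beta/(2\beta+d)},\]
which is the rate of Lian (2008) without logarithms. His exponent is therefore optimal when only (\ref{var}) is known, and any improvement must use more information on the dependence.
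\end{remark}

\section{Illustration}
Table 1 lists the value of $\nu$ in the rate $n^{-1/\nu}$ for $d=4$ and $\beta=1$. The entries come from the formulas above and not from simulation. All rows after the first are minimax exponents. Moving from $\mathcal P_{\rm iid}$ to $\mathcal P(4)$ has a cost for every $\alpha$. The slow dependence in the last two rows has a cost only when the mean is rough.

\begin{table}[h]
\centering
\caption{Values of $\nu$ (smaller is faster).}
\begin{tabular}{lccc}\hline
&$\alpha=1$&$\alpha=1/4$&$\alpha=1/10$\\\hline
bound (\ref{lian}), independent data&6&9&21\\
$\mathcal P_{\rm iid}$, $p=4$&6&7&13\\
$\mathcal P(4)$, $p=8$&7&8&14\\
$\mathcal P(4)$, $p=4$&7.5&8.25&14.25\\
$\mathcal R(1/4)$&6&7.2&16.8\\
$\mathcal Q(0)$&6&9&21\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
Comparing responses from distant blocks carries the advantage of close design points over to strongly mixing functional data, and yields the minimax exponent for every $p>2$ and $\theta>2$. Some cases remain open. We have not determined the rate on $\mathcal P(\theta)$ for $\theta\le2$, and the bounds on $\mathcal Q(\theta)$ need not match for $0<\theta<2$. Optimality is not claimed for two unrelated semi-metrics, and the bandwidths depend on the parameters of the class.

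\section*{Appendix}
The letter $C$ denotes constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\circ$ for the entrywise product. For vectors of equal length put
\[[W]=[W^1,\dots,W^k]=\sum_c\prod_bW_c^b.\]

We use the inequality of Dehling and Philipp (1982). If $U,V$ take values in a separable Hilbert space, $\|U\|\le R$, $\|V\|\le R'$, and their $\sigma$-fields have strong mixing coefficient $a$, then
\begin{equation}\label{dp}
|E\langle U,V\rangle-\langle EU,EV\rangle|\le CaRR'
\end{equation}
with a universal $C$. Hilbert space methods were applied to dependent von Mises statistics by Dehling et al.\ (2015).

\begin{lemma}\label{l1}
If $W^b$ is a function of $(Z_i)_{i\in I_b}$ and $\|W^b\|\le R_b$ for each $b$, then $|E[W]-[EW^1,\dots,EW^k]|\le C\am(g)\prod_bR_b$.
\end{lemma}
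\textbf{Proof:} For $k=2$ this is (\ref{dp}). For $k=3$, apply (\ref{dp}) to $(W^1,W^2\circ W^3)$ and then to $((EW^1)\circ W^2,W^3)$, using $\|u\circ u'\|\le\|u\|\|u'\|$. $\Box$

\medskip
Define the vector $U^b(f)$ by
\[U^b(f)_c=g^{-1}\sum_{i\in I_b}f(Z_i)1\{X_i\in G_c^b\}.\]
Say that $f$ has \emph{weight} $w$ if it is a finite sum of functions $f_j$ with $|f_j|\le T_j$, $E(f_j^2|X)\le\sigma_j^2$ and $\sum_j\sigma_j\Lambda(\phi\sigma_j^2/T_j^2)^{1/2}\le w$. Put $P_1=\phi$, and $P_b=N\psi\ge\phi$ for $b\ge2$, so that $\sum_cp_c^b\le P_b$.

\begin{lemma}\label{l2}
Let $\emptyset\ne J\subset\{1,\dots,k\}$. For $b\in J$ let $W^b=U^b(f_b)-EU^b(f_b)$, where $f_b$ has weight $w_b$. For $b\notin J$ let $W^b$ be nonrandom with $|W_c^b|\le p_c^b$. Put
\[\Omega^2=\phi\psi^{2k-1}\prod_{b\in J}\frac{w_b^2}{n\psi}.\]
Then $[W]=O_P(\Omega)$ if $|J|=1$, and $[W]=O_P(\sqrt{1+a_n}\,\Omega)$ in general.
\end{lemma}
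\textbf{Proof:} Let $E^*$ denote expectation when the $k$ blocks are made independent. We first show that
\begin{equation}\label{two}
E^*[W]^2\le C\Omega^2,\qquad E\|W^b\|^2\le CP_bw_b^2/n\quad(b\in J).
\end{equation}
By Minkowski's inequality we may suppose that each $f_b$ is a single piece, with bounds $T_b,\sigma_b$. Note that $E^*[W]^2$ is the sum of the entries of $M^1\circ\dots\circ M^k$, where $M^b=EW^b(W^b)^T$.

Under (\ref{var}), $M^b\preceq(\Lambda\sigma_b^2/g)\,{\rm diag}(p_c^b)$ for $b\in J$. Taking traces gives the second bound in (\ref{two}). The first follows from the Schur product theorem and
\[\sum_c\prod_{b\in J}p_c^b\prod_{b\notin J}(p_c^b)^2\le\phi\psi^{2k-1-|J|}.\]

Now let $\Lambda$ be given by (\ref{lam}). For $b\in J$ put $V_i^b=(f_b(Z_i)1\{X_i\in G_c^b\})_c$, and let $\Gamma_l^b$ be the cross-covariance matrix of $V_0^b$ and $V_l^b$. Then
\[M^b=g^{-1}\sum_{|l|<g}(1-|l|/g)\Gamma_l^b.\]
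Let $t_b(0)=1$, and $t_b(l)=\min\{1,T_b^2\am(|l|)/(\phi\sigma_b^2)\}$ for $l\ne0$. We have
\begin{equation}\label{norms}
\|\Gamma_l^b\|_{op}\le\sigma_b^2\psi,\quad\|\Gamma_l^b\|_*\le\sigma_b^2P_b,\quad\|\Gamma_l^b\|_*\le CT_b^2\am(|l|)\ \ (l\ne0).
\end{equation}
The first two bounds follow from the Cauchy--Schwarz inequality, since $V_i^b$ has at most one nonzero entry. The third follows from (\ref{dp}), because $\|\Gamma_l^b\|_*$ is the maximum of $E\langle V_0^b-EV_0^b,O(V_l^b-EV_l^b)\rangle$ over orthogonal matrices $O$. Hence $\|\Gamma_l^b\|_*\le C\sigma_b^2P_bt_b(l)$, and summing over $l$ gives the second bound in (\ref{two}).

Fix lags $l_b$, $b\in J$. Put $\Gamma^b=\Gamma^b_{l_b}$ for $b\in J$ and $\Gamma^b=W^b(W^b)^T$ otherwise. We claim that the sum $S$ of the entries of $\Gamma^1\circ\dots\circ\Gamma^k$ satisfies
\begin{equation}\label{S}
|S|\le C\phi\psi^{2k-1}\prod_{b\in J}(\sigma_b^2/\psi)\ \min_{b\in J}t_b(l_b).
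\end{equation}

If $J=\{b\}$, then $S=Cov(u^TV_0^b,u^TV_{l_b}^b)$ with $u_c=\prod_{b'\ne b}W_c^{b'}$. The variable $u^TV_0^b$ is bounded by $T_b\psi^{k-1}$ and has second moment at most $\sigma_b^2\phi\psi^{2k-2}$. So (\ref{S}) follows from (\ref{dp}) and Cauchy--Schwarz.

If $|J|\ge2$, then for every $b_0$,
\[|S|\le\|\Gamma^{b_0}\|_*\prod_{b\in J,\,b\ne b_0}\sigma_b^2\psi\prod_{b\notin J,\,b\ne b_0}\psi^2.\]
Here we used the duality of the two norms, Schur's inequality $\|M\circ M'\|_{op}\le\|M\|_{op}\|M'\|_{op}$, and $\|uu^T\circ M\|_{op}\le\max_cu_c^2\,\|M\|_{op}$. If the minimum in (\ref{S}) is below one, let $b_0$ be a minimizer and use the last bound in (\ref{norms}). Otherwise take $b_0=1$, for which $\|\Gamma^1\|_*$ is at most $\sigma_1^2\phi$ if $1\in J$, and at most $\phi\psi$ if not. This proves (\ref{S}). Since $\min_bt_b\le\prod_bt_b^{1/k}$, summing over the lags completes the proof of (\ref{two}).

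If $|J|=1$, then $E[W]^2=E^*[W]^2$ and we are done. In general, $\|W^b\|^2\le P_b\psi$ for $b\notin J$, so (\ref{two}) gives $\prod_bE\|W^b\|^2\le CN^{k-1}\Omega^2$. For $K\ge1$ put
\[\bar W^b=W^b1\{\|W^b\|^2\le KE\|W^b\|^2\}.\]
Then $[\bar W]=[W]$ with probability at least $1-k/K$, and always $|[\bar W]|\le|[W]|$. Lemma \ref{l1}, applied to the vectors $\bar W^b\otimes\bar W^b$, gives
\[E[\bar W]^2\le E^*[W]^2+CK^ka_n\Omega^2.\]
Markov's inequality finishes the proof. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}:}
Write $\hat v_k(x)-v(x)=\hat F/\hat D$. Here $g^k\hat D$ is the number of matches, and $g^k\hat F$ is the sum over matches of the kernel minus $v(x)$. Clearly $E^*\hat D=D$. For independent observations with covariates $y_b$, the two kernels have means
\[\tfrac12\{v(y_1)+v(y_2)\}+\tfrac12\{m(y_1)-m(y_2)\}^2\]
and
\[v(y_1)+\{m(y_1)-m(y_2)\}\{m(y_1)-m(y_3)\}.\]
Hence $|E^*\hat F|\le CD(h_v^\beta+h_m^{2\alpha})$. It remains to show that $\hat F-E^*\hat F$ and $\hat D-D$ are $O_P(D\Delta_n)$.

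Choose $z_c\in G_c$. Put $\tilde Y=Y-m(z_c)$ when $X\in G_c$, and $\tilde Y=0$ outside the cells. Then $E(|\tilde Y|^p|X)\le C$, and the kernels are unchanged on matches when $Y$ is replaced by $\tilde Y$. Also $v(x)\le C$. So $\hat F$ and $\hat D$ are linear combinations, with bounded coefficients, of
\[[U^1(\tilde Y^{e_1}),\dots,U^k(\tilde Y^{e_k})],\qquad e_b\in\{0,1,2\},\quad\sum_be_b\le2.\]
For $e=1,2$, split $\tilde Y^e$ into $f_{(e)}=\tilde Y^e1\{|\tilde Y|\le\tau\}$ and a tail. Put $f_{(0)}=1$.

Consider a term $[U^1(f_1),\dots,U^k(f_k)]$ that contains a tail. Then $E(|f_b|\,|X)\le\eta_b$ for constants with $\prod_b\eta_b\le C\tau^{2-p}$. The term is dominated by the bracket of the nonnegative vectors $U^b(|f_b|)$, and $E\|U^b(|f_b|)\|\le\eta_bP_b$. Replace each vector by zero when its norm exceeds $K\eta_bP_b$, which has probability at most $1/K$. By Lemma \ref{l1}, the resulting bracket has mean at most
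\[C\tau^{2-p}\{D+K^k\am(g)\phi(N\psi)^{k-1}\}.\]
Thus the term and its $E^*$-mean are both $O_P\{\kappa D(1+a_n)\tau^{2-p}\}$.

For the other terms we compute weights. Write $\Lambda_j=\Lambda(\phi2^{-jp})$. For both choices of $\Lambda$ we have $\Lambda_j\le2^{jp/2}\Lambda_0$, and $2^{j(4-p)}\Lambda_j\le s_n$ whenever $2^j\le\tau$. Split $f_{(e)}$ over the sets $\{|\tilde Y|<2\}$ ($j=0$) and $\{2^j\le|\tilde Y|<2^{j+1}\}$ ($j\ge1$). The $j$th piece admits $T_j=C2^{je}$ and $\sigma_j=2^{-jp/2}T_j$.

For $p>4$, this shows that $f_{(2)}$ has weight $Cs_n^{1/2}$. For $p\le4$ the same follows from a single piece with $T=C\tau^2$ and $\sigma=\tau^{-p/2}T$. For $f_{(1)}$ we sum the inequalities
\[2^{j(1-p/2)}\Lambda_j^{1/2}=\{2^{j(4-p)}\Lambda_j\}^{1/4}\{2^{-jp}\Lambda_j\}^{1/4}\le(s_n\Lambda_0)^{1/4}2^{-jp/8}.\]
In all cases, including $e=0$, $f_{(e)}$ has weight $C\Lambda_0^{1/2}(s_n/\Lambda_0)^{e/4}$.

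Expand each $U^b(f_{(e_b)})$ as its mean plus a centred part. The mean has entries bounded by $Cp_c^b$. If $J\ne\emptyset$ is the set of centred factors, then $\prod_{b\in J}w_b^2\le Cs_n\Lambda_0^{|J|-1}$. So Lemma \ref{l2} applies with
\[\Omega\le C\kappa D\sqrt{s_n/(n\phi)}\ \lambda_n^{(|J|-1)/2}.\]
Adding the finitely many terms gives $O_P(D\Delta_n)$.

Finally, the joint law of the blocks is within $(k-1)\bmix(g)$ of the product law in total variation. Under the product law, Lemma \ref{l1} holds with no error term. This proves the last assertion. $\Box$

\medskip
Below, a \emph{$\delta$-net} is a maximal set of points $z_c$ with mutual distances above $\delta$. Its Voronoi cells, with ties broken by index, contain $\B(z_c,\delta/2)$ and lie in $\B(z_c,\delta)$.

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}:}
Put $r=r_{n,k}$, $h_v=r^{1/\beta}$ and $\tau=r^{-1/(p-2)}$. Use the Voronoi cells of an $(h_m/2)$-net that meet $\B$. In (ii), take $h_m=r^{1/(2\alpha)}$. All cells then have probability of order $\psi\asymp r^A$, so $\kappa\le C$.

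In (i), take $h_m=\min\{r^{1/(2\alpha)},h_v\}$ and $\psi=Lh_m^d$, and intersect the cells with $\B$. Comparing $\mu$-measures gives $N\le C(h_v/h_m)^d$, so $N\asymp\phi/\psi$. Since $D\ge\phi^2/N$, again $\kappa\le C$. Now $\psi\asymp r^{\max(A,B)}$. Replacing $A$ by $\max(A,B)$ does not change $\nu_2$, so we may write $\psi\asymp r^A$ in both cases.

As $N^{k-1}\le Cr^{-(k-1)A}\le Cn^k$ and $\theta>k$, $a_n$ is bounded. For $u\le1$, (\ref{lam}) is at most $Cu^{-1/\theta}$ under polynomial mixing, at most $C\log(e/u)$ under geometric mixing, and equal to one under independence. Put $\nu'=\nu_k-B/\theta$. Since $\tau^{(4-p+p/\theta)_+}=r^{2-\gamma}$, we obtain
\[\frac{s_n}{n\phi}\le Cr^{2-\gamma-B+\nu'},\qquad\lambda_n\le Cr^{\nu'-A}.\]
In the boundary case the first bound has an extra factor $\log^2n$. The inequalities $\nu'\ge\gamma+B$ and $k\nu'\ge\gamma+B+(k-1)A$ now give $\Delta_n\le Cr$, or $\Delta_n\le Cr\log n$ in the boundary case. $\Box$

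\medskip
\noindent\textbf{Proof of Theorem \ref{t2}:}
Designs supported on plateaus of the mean, combined with moment matching, are taken from Shen et al.\ (2020). Perturbing the design together with the mean, with covariate-dependent discrete errors, follows Aronow and Lopatto (2026). Holding rare values for a long time is a classical source of extremal mixing examples; see Doukhan et al.\ (1994).

Put $r=r_{n,2}$, $h=r^{1/\beta}$, $\chi(y)=(1-d_0(x,y)/h)_+$, $\nu'=\nu_2-B/\theta$ and $M=r^{B-\nu'}$. Let $f=1/2$ if $\gamma=2$, and $f=r^{p/(p-2)}$ otherwise. With $\eta=rf^{2/p-1}$, both cases give, for large $n$,
\begin{equation}\label{eta}
\eta\le1,\qquad f^{1+1/\theta}\eta^2\asymp r^\gamma.
\end{equation}

\emph{Step 1: one observation.} Let $\sigma\in\{0,1\}$ label the hypothesis. Let $\zeta\in(0,1]$ and a small $\epsilon>0$ be constants, and let $m$ satisfy $|m|\le2\sqrt{\epsilon r}$. Independently of $X$, an observation has type 0 with probability $1-f$ and type 1 with probability $f$. Given $X=y$, a response of type 0 is $\pm1$ with mean $m(y)/(1-f)$. A response of type 1 takes each of the values $\pm f^{-1/p}$ with probability $t(y)/2$ and is zero otherwise, where
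\[t=\tfrac12+f^{2/p-1}(m^2-\sigma\zeta\epsilon r\chi^2)=\tfrac12+O(\epsilon\eta).\]
Then $E(Y|X)=m(X)$, $E(|Y|^p|X)\le2$, and
\[v=1-f+\tfrac12f^{1-2/p}-\sigma\zeta\epsilon r\chi^2.\]
This function satisfies (\ref{lip}), and its values at $x$ under the two hypotheses differ by $\zeta\epsilon r$. By Le Cam's two-hypothesis argument, it suffices to find priors on $m$ and on the design under which the two laws of the sample are within $1/3$ in total variation.

\emph{Step 2: dependence.} Below we choose a set $G\supset\B(x,h)$ whose probability $\pi=\mu(G)\asymp r^B$ is the same for all designs used. Put $u_1=\pi f$ and $u_0=\pi(1-f)/(1-\pi f)$. Let $q_j$ be $\lceil u_j^{-1/\theta}\rceil$, $\lceil\log(1/u_j)\rceil$ or $1$ for the polynomial, geometric and independent classes respectively.

Independently for each time and each $j\in\{0,1\}$, plant a seed of type $j$ with probability $u_j'$, where $1-(1-u_j')^{q_j}=u_j$. Thus $u_j'\le2u_j/q_j$. Each seed carries an independent draw of $Z$ conditioned on $X\in G$ and on type $j$. Let $Z_i$ be the value of the latest seed of type 1 in $(i-q_1,i]$. If there is none, use the latest seed of type 0 in $(i-q_0,i]$. If there is none again, use a fresh draw conditioned on $X\notin G$. This process is stationary and has the marginal law of Step 1.

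Consider the process that records the latest seed of type $j$ in its window, or its absence. Its $\beta$-mixing coefficient vanishes for $l\ge q_j$. For $l<q_j$ it is at most $2u_j$, since resampling all seeds up to time zero changes the future with at most that probability. By independence of the two types,
\[\bmix(l)\le2\sum_ju_j1\{l<q_j\}.\]
This is at most $4l^{-\theta}$, $4e^{-l}$ or $0$ in the three cases, as required.

Also $q_j\le Cn$. The expected numbers of seeds of types 0 and 1 planted at times relevant to the sample are therefore at most $CM$ and $CMf^{1+1/\theta}$. Reveal these seeds and the fresh draws. In both cases below, only the values carried by the seeds have a law that depends on the parameters.

\emph{Step 3: the case $A\le\gamma+B$.} Here $M=r^{-\gamma}$. Take $X\sim\mu$, $G=\B(x,h)$, $m=0$ and $\zeta=1$. Only seeds of type 1 are informative, and each contributes at most $C\epsilon^2\eta^2$ to the squared Hellinger distance. By (\ref{eta}) the total is at most $C\epsilon^2$, which suffices for small $\epsilon$.

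\emph{Step 4: priors for $A>\gamma+B$.} Put $\delta=r^{1/(2\alpha)}=o(h)$ and take a $\delta$-net containing $x$. Let $G$ be the union of the Voronoi cells that meet $\B(x,h)$, with one more cell added if needed to make their number $N$ even. Then
\begin{equation}\label{MN}
N\asymp r^{B-A},\qquad M^2r^\gamma/N\asymp1,\qquad M/N\asymp r^{(A-B-\gamma)/2}.
\end{equation}
Fix an integer $K$ such that $N(M/N)^{K+1}\to0$.

Let $e$ be the residual of $1/(1-\omega^2)$ after projection in $L^2[-1/2,1/2]$ onto the polynomials of degree at most $K$. It is even, bounded and nonzero. Let $\Pi_\sigma$ have density $1+\sigma e/\|e\|_\infty$ on $[-1/2,1/2]$. These two symmetric laws share their first $K$ moments, while
\begin{equation}\label{zeta}
\zeta:=\int\frac{d(\Pi_1-\Pi_0)(\omega)}{1\pm\omega}=\frac{\int e^2}{\|e\|_\infty}\in(0,1].
\end{equation}

Group the $N$ cells in pairs. For each pair draw $\omega\sim\Pi_\sigma$ independently, and give its two cells the values $w_c=1+\omega$ and $w_{c'}=1-\omega$. Put $H_c=\B(z_c,\delta/4)$. Let the design equal $\mu$ outside $G$ and $\sum_c(\pi w_c/N)\mu(\cdot|H_c)$ inside $G$. Let
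\[m(y)=\sqrt{\epsilon r}\,\chi(y)\sum_cw_c^{-1}\min\{1,(2-4d_0(y,z_c)/\delta)_+\}.\]
The summands have disjoint supports. So $|m|\le2\sqrt\epsilon\,\delta^\alpha$ and $m$ has Lipschitz constant $C\sqrt\epsilon\,\delta^{\alpha-1}$, which gives (\ref{lip}).

The design has a bounded $\mu$-density, which gives the first part of (\ref{ball}). For the second part, consider $\B(x,s)$. If $s\le\delta/4$, the density is bounded below on this ball. If $s\ge4\delta$, the ball contains every Voronoi cell that meets $\B(x,s/2)$, and each cell has probability comparable to its $\mu$-measure. Intermediate radii follow by monotonicity.

\emph{Step 5: comparison.} Condition on the times and types of the seeds, and on the pair of cells in which each seed falls. These pair labels are independent and uniform whatever the parameters. Under either prior, the values in different pairs are then independent.

Within a pair, use the law with $\omega=0$, $m=0$ and $t=1/2$ as reference. With $w=1\pm\omega$ according to the cell, a value $(y,Y)$ of type 0 or type 1 has density
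\[w+\frac{Y\sqrt{\epsilon r}\,\chi(y)}{1-f}\qquad\text{or}\qquad w\pm2\epsilon\eta\chi^2(y)\Big(\frac1w-\sigma\zeta w\Big)\]
respectively, the last sign being positive when $Y\ne0$. For small $\epsilon$ both lie in $[1/4,2]$.

Suppose that a pair holds at most $K$ seeds, and let $F_\sigma$ be their joint density averaged over $\Pi_\sigma$.
\begin{itemize}
\item If all seeds have type 0, the product of the densities is a polynomial in $\omega$ of degree at most $K$. So $F_0=F_1$.
\item If there is a single seed and it has type 1, then $F_0=F_1$ by (\ref{zeta}) and $\int w\,d\Pi_\sigma=1$.
\item Otherwise, replacing each density of type 1 by $w$ changes the product by at most $C\epsilon\eta$ and leaves a polynomial of degree at most $K$. So $|F_0-F_1|\le C\epsilon\eta$. As $F_\sigma\ge4^{-K}$, the squared Hellinger distance is at most $C\epsilon^2\eta^2$.
\end{itemize}
The expected number of pairs of the third kind is at most $CM^2f^{1+1/\theta}/N$. The probability that some pair holds more than $K$ seeds is at most $CN(M/N)^{K+1}=o(1)$. By (\ref{eta}) and (\ref{MN}), the total variation distance is at most
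\[o(1)+C\epsilon\,(M^2f^{1+1/\theta}\eta^2/N)^{1/2}\le o(1)+C\epsilon.\]
Choosing $\epsilon$ small completes the proof. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}:}
\emph{(i)} For independent data and $p\ge4$, the preceding proof uses bounded responses. So $r_n^0$ is a lower bound. For the other term, put $r=n^{-(1+\theta)/(A+1)}$ and $\delta=r^{1/(2\alpha)}$, and take a $\delta$-net of $\mathcal H$.

Let $(\varphi_c(y))_c$ be the vector $((2-d_0(y,z_c)/\delta)_+)_c$ divided by its norm, which is at least one. Weights whose squares sum to one are also used by Aronow and Lopatto (2026). A bounded number of the $\varphi_c$ are nonzero at any point, each is $C/\delta$-Lipschitz, and $\mu(\varphi_c>0)\le Cr^A$.

Let $X_i\sim\mu$ and $e_{ic}\sim N(0,1)$ all be independent, and put
\[Y_i=\sum_c\varphi_c(X_i)(\sqrt{\epsilon r}\,\xi_{ic}+e_{ic}),\qquad\xi_{ic}=\pm1.\]
If $\xi_i=\xi$ is fixed, the data are i.i.d.\ with $v=1$ and $m=\sqrt{\epsilon r}\sum_c\xi_c\varphi_c$, which satisfies (\ref{lip}). Alternatively, let $(\xi_i)$ be an independent stationary chain that is redrawn uniformly with probability $1/(4n)$ at each step and is otherwise unchanged. Then $m=0$ and $v=1+\epsilon r$. With probability at least $3/4$ there is no redraw within the sample. So the law of this sample is within $1/4$ of the uniform mixture of the i.i.d.\ laws. It remains to check that the second process belongs to $\mathcal R(\theta)$, and only the dependence conditions need proof.

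Let $\mathcal F$ be generated by the covariates and redraw times up to time zero, all variables preceding the last such redraw, and the subsequent values $\sqrt{\epsilon r}\,\xi_{0c}+e_{ic}$ with $i\le0$ and $\varphi_c(X_i)>0$. Then $\mathcal F\supset\sigma(Z_i,i\le0)$. Let $n_c$ be the number of these values for coordinate $c$, and put $s_c=\epsilon rn_c$. We have $En_c\le Cnr^A$.

Given $\mathcal F$, the $\xi_{0c}$ are independent with means $\hat\xi_c=\tanh(s_c\xi_{0c}+\sqrt{s_c}\,e_c')$, where $e_c'$ is standard normal. Given only the covariates and redraw times, the $\hat\xi_c$ are independent and symmetric, with second moments at most $\min(1,s_c+s_c^2)\le2s_c$. Write a centred function of $\xi_0$ as $\Phi=\sum_{S\ne\emptyset}\Phi_S\prod_{c\in S}\xi_{0c}$. Then
\[E\{E(\Phi|\mathcal F)^2\}=\sum_S\Phi_S^2\,E\prod_{c\in S}\hat\xi_c^2\le\varrho\,E\Phi^2,\qquad\varrho=C\epsilon nr^{A+1}=C\epsilon n^{-\theta}.\]

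By duality, $\|E(F|\xi_0)\|_2^2\le\varrho\|F\|_2^2$ for every centred function $F$ of $(Z_i)_{i\le0}$. By reversibility, the same holds for $E(F'|\xi_l)$ when $F'$ is a centred function of $(Z_i)_{i\ge l}$. The Markov property now gives
\[\rmix(l)\le\varrho\{1-1/(4n)\}^l\le C\epsilon l^{-\theta}.\]
If $F,F'$ depend only on $Z_0,Z_l$, the same argument applies with $En_c\le Cr^A$. It bounds their correlation by $C\epsilon n^{-1}\{1-1/(4n)\}^l$. These bounds sum to at most $C\epsilon$, which gives (\ref{var}).

\emph{(ii)} Use the cells and bandwidths of Corollary \ref{c1}(i) with $r=r_n(\theta/2)$, so that $\phi\asymp r^B$ and $\psi\asymp r^{\max(A,B)}$. Every term of (\ref{pair}) is then $O(r)$. Under absolute regularity the last term of (\ref{pair}) is absent, and we may take $r=r_n^0$.

\emph{(iii)} Use the same cells and bandwidths with $r=r_n(\theta)$. We may suppose that $\epsilon$ is small. We thin the two blocks to Cantor-like sets, a device used by Merlev\`ede et al.\ (2009). Let $j_0=\lfloor\log_2\min(N,n\phi)\rfloor$. Start from the block itself, of length $\ell_0=g$. For $j<j_0$, replace each interval of level $j$ by its first and its last $\ell_{j+1}=\lfloor\ell_j(1-1/\log n)/2\rfloor$ indices. Then $\ell_j\asymp n2^{-j}$, and the two children are at least $\ell_j/\log n$ apart. Compute $\hat v_2$ from the indices retained at level $j_0$, whose number is of order $n$.

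We use Theorem 1.1 of Shao (1995). For centred, identically distributed real variables $V_i$ with $\rho$-mixing coefficients at most $Ll^{-\theta}$, and $q\ge2$, it gives
\begin{equation}\label{shao}
\Big\|\sum_{i\le M}V_i\Big\|_q\le C_q\big(M^{1/2}\|V_1\|_2+M^{1/q}\|V_1\|_q\big).
\end{equation}
Taking inner products with an independent standard Gaussian vector extends (\ref{shao}) to random vectors, with constants free of the dimension.

Expand the estimator as in the proof of Theorem \ref{t1}, without truncation. The bias is unchanged. By (\ref{shao}) with $q=2$, the terms with one centred factor are $O_P\{D(n\phi)^{-1/2}\}$. Each remaining term is a bounded multiple of $n^{-2}\langle S,S'\rangle$. Here $S,S'$ are the centred sums of $(\tilde Y_i^e1\{X_i\in G_c\})_c$ over the two thinned blocks, with possibly different $e\le2$.

For an interval $I$ of level $j$ in the first block, let $S_I$ be the part of $S$ indexed in $I$, and put $R_j=\sum_IS_IS_I^T$. Define $S_I'$ and $R_j'$ in the same way. Put $b_j=n\phi2^{-j}\ge1$. By (\ref{shao}), $\|S_I\|_q\le C_qb_j^{1/2}$ for all $q\ge2$. Also $\|ES_IS_I^T\|_{op}\le C\ell_j\psi$, so $\|ER_j\|\le Cn\phi N^{-1/2}$. Applying (\ref{shao}) to the centred matrices $S_IS_I^T$, and using $2^j\le N$, gives
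\begin{equation}\label{R}
\|R_j\|_q+\|R_j'\|_q\le C_qb_j2^{j/2}.
\end{equation}

Put $F_{i,j}=1+E\langle R_i,R_j'\rangle$, so that $F_{0,0}=1+E\langle S,S'\rangle^2$. Let $I^-,I^+$ be the earlier and later children of an interval $I$ of level $j$ in the second block, and let $\rho_j=L(\ell_j/\log n)^{-\theta}$. Applying the definition of $\rmix$ to each coordinate gives
\[F_{i,j}-F_{i,j+1}=2\sum_IE\langle R_iS_{I^-}',S_{I^+}'\rangle\le2\rho_j\sum_I\|R_iS_{I^-}'\|_2\|S_{I^+}'\|_2.\]

Let $K_i=n^\epsilon b_i2^{i/2}$. On the event $\|R_i\|\le K_i$ we have $\|R_iu\|^2\le K_i\langle R_iu,u\rangle$ for all $u$. By (\ref{R}) with large $q$ and H\"older's inequality, the complementary event contributes $O(n^{-2})$ to $\|R_iS'_{I^-}\|_2^2$. Cauchy--Schwarz therefore bounds the last display by $C\rho_j(K_iF_{i,j+1}n\phi)^{1/2}$. For $|i-j|\le1$ this yields
\[F_{i,j}^{1/2}\le F_{i,j+1}^{1/2}+C\,n\phi\,n^{\epsilon/2-\theta}\,2^{j(\theta-1/4)}\log n.\]
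By time reversal, the same inequality holds for a step in the first index. Alternating the two steps and using $\theta\le1/4$, we get
\[F_{0,0}^{1/2}\le F_{j_0,j_0}^{1/2}+Cn\phi\,n^{\epsilon-\theta}.\]

At the last level,
\[F_{j_0,j_0}\le1+\langle ER_{j_0},ER_{j_0}'\rangle+\rmix(g)\|R_{j_0}\|_2\|R_{j_0}'\|_2\le1+C(n\phi)^2\big(N^{-1}+n^{-\theta}2^{-j_0}\big).\]
Since $2^{j_0}\asymp\min(N,n\phi)$ and $N\le C(n\phi)^2$, this is at most $C(n\phi)^2(N^{-1}+n^{-2\theta})$. Recalling that $D\asymp\phi\psi$ and $N\asymp\phi/\psi$, we conclude that
\[\frac{\langle S,S'\rangle}{n^2D}=O_P\Big(\frac1{n\sqrt{\phi\psi}}+\frac{n^{\epsilon-\theta}}{n\psi}\Big)=O_P(n^\epsilon r).\]
This applies to both the numerator and the denominator of the estimator, and proves (iii). $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

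Chaouch, M. (2019). Volatility estimation in a nonlinear heteroscedastic functional regression model with martingale difference errors. \emph{J. Multivariate Anal.} 170.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10.

Dehling, H., Sharipov, O. Sh. and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.} 133.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.

Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}. Springer.

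Hu, Y. (2013). Nonparametric estimation of variance function for functional data under mixing conditions. \emph{Comm. Statist. Theory Methods} 42.

Lian, H. (2008). Nonparametric estimation of variance function for functional data. arXiv:0812.2628.

Liiti\"ainen, E., Corona, F. and Lendasse, A. (2010). Residual variance estimation using a nearest neighbor statistic. \emph{J. Multivariate Anal.} 101.

Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}. IMS.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. \emph{Statistics} 37.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

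Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48.

}
\end{document}
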